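\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noline,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bo{\mathbf{o}}
\def\bh{\mathbf{h}}\def\bd{\mathbf{d}}\def\bz{\mathbf{0}}
\def\eps{\epsilon}\def\opt{\mathsf{opt}}\def\ov{\triangleright}
\def\kSMK{\mathsf{kSMK}}\def\PBA{\mathsf{PBA}}\def\ISA{\mathsf{ISA}}
\def\List{\mathsf{List}}\def\Scale{\mathsf{Scale}}\def\Pass{\mathsf{Pass}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Reaching and Passing $1/2$ with Linear Queries for Non-monotone $k$-Submodular Maximization under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-monotone $k$-submodular maximization under a knapsack constraint ($\kSMK$) on a ground set of size $n$. Ha, Pham, Tran and Hoang obtained the ratio $1/5-\eps$ deterministically with a linear number of queries. Later work reached $1/3$ deterministically and $1/2$ with randomization, in both cases with $O(n^3k^2)$ queries. This paper gives two algorithms that use $O(nk)$ queries for every fixed $\eps>0$. The first, $\PBA$, is deterministic and has ratio $1/2-\eps$ for all $k\ge2$. The second, $\ISA$, is randomized and has ratio $\min\{8/15,\,k/(2k-1)\}-\eps$ for all $k\ge3$.

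By known oracle lower bounds, linearly many queries therefore suffice to approach the best polynomial-query ratio when $k=2$ and when $k\ge8$. The constant in our query bounds is $2^{\poly(1/\eps)}$, so the contribution is theoretical.
\end{abstract}

\begin{IEEEkeywords}
Approximation algorithm, $k$-submodular function, knapsack constraint, query complexity.
\end{IEEEkeywords}

\section{Introduction}
Many selection problems ask both which elements to take and which of $k$ roles to give each of them. Influence maximization with $k$ topics and placement of $k$ kinds of sensors are standard examples~\cite{OY}. Let $V$ be a set of $n$ elements and $[k]=\{1,\dots,k\}$. A \textbf{$k$-set} is a map $\bx:V\to\{0\}\cup[k]$, where $\bx(e)$ is the \emph{label} of $e$ and $0$ means that $e$ is not selected. We write $(k+1)^V$ for the family of $k$-sets and $\supp(\bx)=\{e:\bx(e)\ne0\}$.

\begin{definition}[$k$-submodularity]
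A function $f:(k+1)^V\to\mathbb R_+$ is \textbf{$k$-submodular} if, for all $\bx,\by$,
\[f(\bx)+f(\by)\ge f(\bx\sqcap\by)+f(\bx\sqcup\by).\]
The meet $\bx\sqcap\by$ keeps the labels on which $\bx$ and $\by$ agree. The join $\bx\sqcup\by$ also keeps the labels of elements selected by only one of them. All other elements get label $0$.
\end{definition}

\begin{definition}[The $\kSMK$ problem]
Given a value oracle for $f$, costs $c(e)>0$ and a budget $B$, maximize $f(\bx)$ subject to $c(\bx)=\sum_{e\in\supp(\bx)}c(e)\le B$.
\end{definition}

For non-monotone $f$, Ha \emph{et al.}~\cite{Ha} gave a deterministic $(1/5-\eps)$-approximation with $O(nk/\eps)$ queries. The best ratios found since then use enumeration of initial solutions, which makes the query complexity superlinear. Those above $1/3$ also use randomization. We show that neither is needed to approach $1/2$, and that randomization alone takes us beyond $1/2$.

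\subsection{Our contribution}
\begin{itemize}
\item $\PBA$ (Theorem~\ref{th:det}) is a deterministic $(1/2-\eps)$-approximation with $2^{\poly(1/\eps)}nk$ queries. For instance, the ratio $0.49$ is attainable deterministically with $O(nk)$ queries. This improves the main theorem of~\cite{Ha}. It also improves $1/3$~\cite{Wang}, the best published deterministic ratio we know of with polynomially many queries.
\item For $k\ge3$, $\ISA$ (Theorem~\ref{th:rand}) has the same query bound and ratio $\alpha_k-\eps$, where
\[\alpha_k=\min\{8/15,\ k/(2k-1)\}>1/2 .\]
For fixed $k$ and small fixed $\eps$, this improves on the randomized $1/2$-approximation of~\cite{Top2} in both the ratio and the dependence on $n$.
\end{itemize}
The ratios are optimal up to $\eps$ for $k=2$ and for $k\ge8$. We do not claim optimality for $3\le k\le7$. Table~\ref{tab} summarizes the comparison.

\begin{table*}[t]
\centering\footnotesize
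\begin{tabular}{llll}
\hline
\textbf{Reference}&\textbf{Approximation ratio}&\textbf{Query complexity}&\textbf{Deterministic}\\\hline
$\PBA$ (Alg.~\ref{alg:det}, this paper)&$1/2-\eps$&$2^{\poly(1/\eps)}nk$&Yes\\
$\ISA$ (Alg.~\ref{alg:rand}, this paper), $k\ge3$&$\min\{8/15,k/(2k-1)\}-\eps$&$2^{\poly(1/\eps)}nk$&No\\
Ha \emph{et al.}~\cite{Ha}&$1/5-\eps$&$O(nk/\eps)$&Yes\\
Wang~\cite{Wang}&$1/3$&$O(n^3k^2)$&Yes\\
Aggarwal~\cite{Agg}&$0.4456$ for $k=2$, $0.4541$ for $k\ge3$&polynomial&No\\
Chen \emph{et al.}~\cite{Top2}&$1/2$&$O(n^3k^2)$&No\\\hline
\end{tabular}
\caption{Algorithms for non-monotone $\kSMK$.}\label{tab}
\end{table*}

\textit{Organization.} Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:alg} presents the algorithms and their guarantees, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

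\section{Related work}\label{sec:rel}
Without constraints, Ward and \v{Z}ivn\'y~\cite{WZ} gave a deterministic $1/3$-approximation. Iwata \emph{et al.}~\cite{ITY} obtained $1/2$ with randomization, and $k/(2k-1)$ for monotone functions. Aggarwal~\cite{Agg} approached the latter ratio for non-monotone functions when $k\ge5$. Chen~\cite[Theorem~1.1]{Chen} proved that, for fixed $k\ge2$ and $\eps>0$, every randomized $(k/(2k-1)+\eps)$-approximation needs exponentially many queries, even for monotone functions. For non-monotone functions with $k=2$, the same holds for the ratio $1/2+\eps$~\cite{FMV,WZ}. Both bounds apply to $\kSMK$ by taking $B=c(V)$.

Under a knapsack constraint, Pham \emph{et al.}~\cite{Pham} gave streaming algorithms, including a deterministic one with ratio $1/5-\eps$. Ha \emph{et al.}~\cite{Ha} obtained this ratio with linearly many queries. With more queries, Xiao \emph{et al.}~\cite{Xiao} reached $(1-e^{-3})/3$, Zhou \emph{et al.}~\cite{Zhou} reached $1/3-\eps$, and Wang~\cite{Wang} reached $1/3$. Aggarwal's ratios are in Table~\ref{tab}. Chen \emph{et al.}~\cite{Top2} draw one of the two best labels with probability proportional to its gain. Their first analysis gave $\sqrt2-1$ and their revised analysis gives $1/2$. The latter is described in~\cite{Multi}, which extends it to several knapsacks.

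We use several earlier ideas. The closest is the potential of~\cite{Top2,Multi}, which weights the gap to a hybrid solution by a function of the remaining budget and the remaining optimal cost. $\PBA$ also simulates their proportional rule. Hybrid solutions come from~\cite{WZ,ITY}, and our estimate of the optimum adapts the first algorithm of~\cite{Ha} (see also~\cite{Kuhnle}). Guessing the gains of large elements and filling their places fractionally with cheapest substitutes follows~\cite{BV,EN}. Keeping many disjoint solutions, one of which must be nearly harmless, is known for submodular functions~\cite{BFNS,Alaluf}. So are exact evaluation of an extension with few fractional coordinates~\cite{BF} and pipage rounding~\cite{CCPV}. The new ingredients are the paired blocks of $\PBA$, the label rule of Lemma~\ref{lem:label}, and the linear-query scale search of Lemma~\ref{lem:scale}.

\section{Preliminaries}\label{sec:pre}
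\textbf{Notations.} We assume $k\ge2$ and $c(e)\le B$ for all $e$. The optimal value is $\opt$ and the empty $k$-set is $\bz$. We do not need $f(\bz)=0$. The $k$-set that selects only $e$, with label $i$, is $(e,i)$. We write $\bx+\by$ for the union of $k$-sets with disjoint supports, and $\bx-S$ for $\bx$ with the elements of $S$ erased. The \emph{hybrid} $\bx\ov\by$ agrees with $\bx$ on $\supp(\bx)$ and with $\by$ elsewhere. Weights on elements are extended additively to sets and $k$-sets. As in~\cite{Ha}, any $k$-set may be queried.

\textbf{The objective function.} For $e\notin\supp(\bx)$, let $\Delta_{(e,i)}f(\bx)=f(\bx+(e,i))-f(\bx)$. By~\cite{WZ}, this gain does not increase when $\bx$ is extended (\emph{orthant submodularity}), and the gains of two different labels have a nonnegative sum (\emph{pairwise monotonicity}). Let $\mu_e(\bx)\ge\nu_e(\bx)$ be the two largest of the $k$ gains. A \emph{best label} is one attaining $\mu_e(\bx)$. Both quantities are nonincreasing under extension, and $|\Delta_{(e,i)}f(\bx)|\le\mu_e(\bx)\le\opt$. Also
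\begin{equation}\label{eq:sub}
f(\bx+\by)-f(\bx)\le\min\Big\{f(\by),\sum_{e\in\supp(\by)}\mu_e(\bx)\Big\}.
\end{equation}
Call $(a_0,\dots,a_k)$ \emph{admissible for} $(y_1,\dots,y_k)$ if $a_0=0$, $a_i\le y_i$, and $a_i+a_j\ge0$ for all distinct $i,j\in[k]$.

\begin{lemma}\label{lem:one}
Let $\bx,\bo$ be $k$-sets.

(i) For $e\notin\supp(\bx)$ there is a vector $a$, admissible for the gains of $e$ at $\bx$, such that for all $i\in[k]$,
\[f(\bx\ov\bo)-f((\bx+(e,i))\ov\bo)=a_{\bo(e)}-a_i\le2\mu_e(\bx).\]

(ii) Let $\bx'$ arise from $\bx$ by adding elements one at a time, and let $S$ be the sum of their values $\mu_e$ at insertion. Then
\[f(\bx\ov\bo)-f(\bx)\le3S+\sum_{e\in\supp(\bo)\setminus\supp(\bx')}\mu_e(\bx').\]
\end{lemma}

\begin{lemma}\label{lem:disj}
Let $N$ be even and let $\bd^1,\dots,\bd^N$ have pairwise disjoint supports. For every $k$-set $\bh$,
\begin{align*}
\textstyle\sum_j\big[f(\bh)-f(\bh-\supp(\bd^j))\big]&\le f(\bh),\\
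\textstyle\sum_j\big[f(\bh)-f(\bd^j\ov\bh)\big]&\le3f(\bh).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:est}
A number $\Gamma$ with $\Gamma/16\le\opt\le\Gamma$ can be found deterministically with $O(nk)$ queries.
\end{lemma}

The case $\Gamma=0$ is trivial. Otherwise we divide $f$ by $\Gamma$, so from now on $1/16\le\opt\le1$. It suffices to prove an additive error $O(\eps)$ and then rescale $\eps$. We assume that $1/\eps$ is an integer and $\eps\le1/100$.

\textbf{Guesses.} Our pseudocode contains \emph{guess} instructions. A step is a guess, a scan of the ground set, or a subroutine call. For a sufficiently large $K=\poly(1/\eps)$, every guess has at most $K$ options, every step uses at most $2^Knk$ queries, and runs are cut off after $K$ steps. The actual algorithm explores all sequences of guesses and returns the best feasible output. A randomized step is executed $\lceil K\ln(K/\eps)\rceil$ times independently from the same state, and the run continues from each outcome. The total number of queries is thus $2^{\poly(1/\eps)}nk$.

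For the analysis it suffices to exhibit one \emph{good run} with $\poly(1/\eps)$ steps. Its guesses may depend on an optimal solution and on the past. In each of its randomized steps we may require an event of conditional probability at least $1/K$. By the union bound, the good run is then explored with probability at least $1-\eps$.

Finally, $\List_N(v)$ denotes the $N$ cheapest available elements with $\mu_e(\bx)\ge v$ at the current solution $\bx$, or all such elements if there are fewer than $N$. One scan computes it.

\section{The algorithms}\label{sec:alg}
We first present the deterministic \textbf{Paired Block Algorithm} ($\PBA$), and then the randomized \textbf{Interleaved Slot Algorithm} ($\ISA$). Each has its own parameters.

\subsection{Paired Block Algorithm}
$\PBA$ has three phases. Phase~1 finds or replaces the optimal elements of large gain. Phase~2 constructs weights $\omega(e)$ with respect to which every remaining gain has bounded density. Phase~3 adds small blocks of elements. Each block is built with two labelings that disagree everywhere, and guessing one of the two replaces a random choice for each element. The parameters are
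\[M=\frac2\eps,\quad\Lambda=\frac2{\eps^2},\quad\delta=\eps^{18},\quad\theta=\eps\delta,\quad N=\frac2{\eps\theta}.\]
The \emph{type} of $e$ at a $k$-set $\by$ is the pair
\[\Big(\Big\lfloor\frac{\mu_e(\by)}{\eps\omega(e)}\Big\rfloor,\ \Big\lfloor\frac{\nu_e(\by)}{\eps\omega(e)}\Big\rfloor\Big).\]
Types are guessed from $[0,J]\times[-J,J]$, where $J=\Lambda/\eps$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$V,f,k,c,B,\eps$.}
$\bx\leftarrow\bz$\tcp*{Phase 1}
\While{the guess is to continue}{
Guess a multiple $v\in[\theta,1]$ of $\eps\theta$, an element $e\in\List_N(v)$, and one of its two best labels $i$\;
$\bx\leftarrow\bx+(e,i)$\;}
$B'\leftarrow B-c(\bx)$\;
$U\leftarrow\{e\notin\supp(\bx):c(e)\le\delta B'/2,\ \mu_e(\bx)<\theta\}$\;
\lIf{$U=\emptyset$}{\Return $\bx$}
$\bx^1,\dots,\bx^M\leftarrow\bx$\tcp*{Phase 2}
\ForEach{$e\in U$}{
$j\leftarrow\arg\max_j\mu_e(\bx^j)$;\ $w(e)\leftarrow0$\;
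\If{$\mu_e(\bx^j)\ge c(e)/(\eps B')$}{
$w(e)\leftarrow\mu_e(\bx^j)$; add $e$ to $\bx^j$ with a best label\;}
$\omega(e)\leftarrow c(e)/B'+w(e)/\Lambda$\;}
Guess $j$;\ $\bx\leftarrow\bx^j$\;
$b\leftarrow1-\eps$\tcp*{Phase 3}
\While{$b\ge2\delta$ and the guess is to continue}{
Guess a type $t$;\ $\bd,\bd'\leftarrow\bz$\;
\ForEach{$e\in U\setminus\supp(\bx)$}{
\If{$\omega(\bd)<\delta$ and $e$ has type $t$ at each of $\bx$, $\bx+\bd$, $\bx+\bd'$}{
$i\leftarrow$ a best label of $e$ at $\bx+\bd$\;
$i'\leftarrow\arg\max_{l\ne i}\Delta_{(e,l)}f(\bx+\bd')$\;
$\bd\leftarrow\bd+(e,i)$;\ $\bd'\leftarrow\bd'+(e,i')$\;}}
Guess one of $\bd,\bd'$ and add it to $\bx$;\ $b\leftarrow b-\omega(\bd)$\;}
\Return $\bx$
\caption{Paired Block Algorithm ($\PBA$)}\label{alg:det}
\end{algorithm}

\begin{lemma}\label{lem:prep}
Some run with at most $2/\theta$ iterations in Phase~1 either returns a feasible solution of value at least $\opt/2-4\eps$, or enters Phase~3 with the following properties.

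(i) $c(\bx)\le B-(1-\eps)B'$.

(ii) $\omega(e)\le\delta$ and $\mu_e(\bx)\le\Lambda\omega(e)$ for all $e\in U\setminus\supp(\bx)$.

(iii) Some feasible $\bo$ supported in $U$ has $\omega(\bo)\le1+\eps$ and $f(\bx)+f(\bx\ov\bo)\ge\opt-10\eps$.
\end{lemma}

Fix this $\bo$. We use the following notations during Phase~3.
\begin{itemize}
\item $O=\supp(\bo)\setminus\supp(\bx)$ and $D=f(\bx\ov\bo)-f(\bx)$.
\item $m$ is $1+2\eps$ minus the weight of the elements of $\supp(\bo)$ added in Phase~3, and $z=b/m$.
\item $\phi(z)=z(3-z)/4$ and $\Phi=f(\bx)+\phi(z)D$.
\item A type is \emph{heavy} if the elements of $O$ having that type at $\bx$ weigh at least $\eps^{12}$ in total.
\end{itemize}

\begin{lemma}\label{lem:block}
If no type is heavy, then $D\le\eps^2$. Otherwise, let $\bd,\bd'$ be built for a heavy type with largest first coordinate. Adding a suitable one of them to $\bx$ decreases $\Phi$ by at most $\eps\,\omega(\bd)$.
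\end{lemma}

\begin{theorem}\label{th:det}
For every $k\ge2$ and $\eps>0$, Algorithm~\ref{alg:det} gives a deterministic $(1/2-\eps)$-approximation for non-monotone $\kSMK$ with $2^{\poly(1/\eps)}nk$ queries.
\end{theorem}

\subsection{Interleaved Slot Algorithm}
Let $k\ge3$ and $\alpha=\alpha_k$. If $k>1/\eps$, then $\alpha\le1/2+\eps$ and we run $\PBA$. Hence assume $k\le1/\eps$, so that a label can be guessed. To pass $1/2$ we first need a stronger label rule. For $0\le\phi\le\alpha$, define
\[\psi(\phi)=\frac{1-\phi}{1+\phi},\qquad Z(\phi)=1-\int_\phi^\alpha\frac{dv}{\psi(v)}.\]
Since $\int_0^{8/15}dv/\psi(v)=2\ln\frac{15}7-\frac8{15}<0.991$, we have $0<Z(\phi)\le1$.

\begin{lemma}\label{lem:label}
Let $0\le\phi\le\alpha$ and $y_1\ge\dots\ge y_k$ with $y_1>0$. One can compute a distribution $p$ on $\{i:y_i\ge y_1/4\}$ such that, for every admissible $a$ and every $l\in\{0\}\cup[k]$,
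\begin{multline*}
\sum_ip_i\big[(1-\phi)y_i-\phi(a_l-a_i)\big]\\
\ge\psi(\phi)\,y_1\big(1-Z(\phi)\mathbf 1[l\ne0]\big).
\end{multline*}
\end{lemma}

Replacing an expensive optimal element in one step, as in $\PBA$, may lose as much as it gains. $\ISA$ instead keeps a \emph{slot} for each such element and fills it gradually, between additions of cheap elements. Its parameters are
\begin{gather*}
T=1/\eps,\quad q=\eps^{-4},\quad N=2\eps^{-6},\quad M=6/\eps,\\
\gamma=\eps^3,\quad\sigma=\gamma/4,\quad\phi_t=\alpha t/T,\quad\pi_t=Z(\phi_{t+1})-Z(\phi_t).
\end{gather*}
The state consists of a $k$-set $\bx$ and at most $qT$ \emph{candidates}. A candidate is a tuple $(e,i)$ with a slot and a probability. Candidates use distinct elements outside $\supp(\bx)$. An element is \emph{available} if it is used neither by $\bx$ nor by a candidate. Let $\mathbf r$ contain each candidate independently with its probability, and set
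\[F(\by)=\mathbb E f(\by+\mathbf r).\]
This is a nonnegative $k$-submodular function on the elements not used by candidates. It is evaluated exactly with at most $2^{qT}$ queries. \emph{In $\ISA$, all gains, best labels and lists refer to the current $F$.} The gains of available elements never increase as the state grows. There are two subroutines.

$\Pass(C',\tau,\phi)$ scans the available elements of cost at most $C'$. Whenever $\mu_e(\bx)\ge\tau c(e)$, it adds $e$ to $\bx$ with a label drawn by Lemma~\ref{lem:label}. It stops as soon as the values $\mu_e$ at insertion sum to at least $\sigma$.

$\Scale$ supplies a unit of cost for the guesses. It is needed because the budget left for cheap elements is unknown and can be arbitrarily small. It starts with $\bd^1=\dots=\bd^M=\bz$, $w\equiv0$ and $s=\infty$. It returns $s$ after $4n/\eps$ iterations of the following.
\begin{enumerate}
\item Draw $e\in V$ uniformly. If $e$ is available, choose $j$ maximizing $v=\mu_e(\bx+\bd^j)$ subject to $e\notin\supp(\bd^j)$. If $v>w(e)$, erase $e$ from the set $\bd^l$ holding it (if any), add it to $\bd^j$ with a best label, and set $w(e)=v$.
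\item While some $l$ has $F(\bx+\bd^l)-F(\bx)>\gamma$, set $s=\min\{s,c(\bd^l)\}$, evict from $\bd^l$ an element $e$ minimizing $w(e)/c(e)$, and set $w(e)=0$.
\end{enumerate}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$V,f,k,c,B,\eps$.}
$\bx_0\leftarrow\bz$\;
$\bx\leftarrow\bx_0$; discard all candidates; guess the number $q'\le q$ of slots\label{ln:start}\;
\For{$t=T-1,\dots,0$}{
\While{the guess is to continue}{
$s\leftarrow\Scale$; abandon the run if $s=\infty$\;
Guess $C'$ and $\tau$ such that $C'$ is a power of $2$, $\tau s$ is a power of $1+\eps$, and $C'/s,\ \tau s\in[\eps^7,\eps^{-7}]$\;
$\Pass(C',\tau,\phi_t)$\;}
\For{$j=1,\dots,q'$}{
Guess a multiple $v\in[0,1]$ of $\eps^5$ and an element $e\in\List_N(v)$\;
\eIf{the guess is to restart}{
Guess $i\in[k]$; $\bx_0\leftarrow\bx_0+(e,i)$; go to line~\ref{ln:start}\;}{
Make $e$, with a best label, a candidate of slot $j$ with probability $\pi_t$\;}}}
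\Return the best feasible extension of $\bx$ by at most one candidate per slot
\caption{Interleaved Slot Algorithm ($\ISA$)}\label{alg:rand}
\end{algorithm}

We compare Algorithm~\ref{alg:rand} with the following solution.

\begin{lemma}\label{lem:struct}
There are a feasible $\bo$ with $f(\bo)\ge\opt-5\eps$ and a set $L\subseteq\supp(\bo)$ with $|L|\le q$ as follows. Let $B'=B-c(L)$, and let $C$ be the largest integer power of $2$ not exceeding $\eps^3B'$, with $C=0$ if $B'=0$. Then $L=\{e\in\supp(\bo):c(e)>C\}$ and $c(\bo-L)\le(1-2\eps)B'$.
\end{lemma}

In the good run, $\bx_0$ is the restriction of $\bo$ to a subset of $L$. The other elements $u_1,\dots,u_{q'}$ of $L$ correspond to the slots and remain available. An element that becomes a candidate is erased from $\bo$ until the next restart. We add these notations.
\begin{itemize}
\item $O$ is the set of available elements of $\supp(\bo)\setminus L$, and $m=c(O)$.
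\item $P=\max\{F(\bx+\bd)-F(\bx):\supp(\bd)\subseteq O\}$. It lies in $[0,1]$ and does not increase between restarts.
\item $D=F(\bx\ov\bo)-F(\bx)$ and $\Phi_\phi=F(\bx)+\phi D$.
\item $\hat c_\phi(e)=c(e)\big(1-Z(\phi)\mathbf 1[e\in\supp(\bo)]\big)$.
\item The state is \emph{valid} if $c(\bx)-c(\bx_0)\le B'$ and every candidate of slot $j$ costs at most $c(u_j)$.
\end{itemize}

\begin{lemma}\label{lem:round}
In a valid state, some feasible extension of $\bx$ by at most one candidate per slot has $f$-value at least $F(\bx)$. Consequently $F(\bx)\le1$, $F(\bx\ov\bo)\le2$ and $|D|\le1$.
\end{lemma}

\begin{lemma}\label{lem:scale}
$\Scale$ evaluates $F$ at most $O(nk/\eps^2)$ times. In a valid state with $P\ge4\eps$, the following holds with probability at least $1/2$: $s\le2B'/\eps$, and some $\bd$ on available elements has $c(\bd)=s$ and $F(\bx+\bd)-F(\bx)>\gamma$.
\end{lemma}

\begin{lemma}\label{lem:pass}
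Consider a valid state with $P\ge4\eps$ and $c(\bx)-c(\bx_0)\le(1-\eps^2)B'$. Let $s$ be as in Lemma~\ref{lem:scale}, and let $\max\{m,\eps B'\}\le A\le B'$. There are guesses $C'\le C$ and $\tau\ge(P-2\eps)/A$ for which the set $E$ added by $\Pass(C',\tau,\phi)$ has these properties.

(i) Always, $c(E)\le\eps^2B'$ and $F(\bx)$ increases by at least $\sigma/4$.

(ii) With probability at least $\eps\sigma/3$, the increase of $\Phi_\phi$ is at least $\psi(\phi)\tau\hat c_\phi(E)-\eps\sigma$.
\end{lemma}

\begin{theorem}\label{th:rand}
For every $k\ge3$ and $\eps>0$, $\ISA$ uses $2^{\poly(1/\eps)}nk$ queries and returns a feasible solution of non-monotone $\kSMK$. Its value is at least $(\alpha_k-\eps)\opt$ with probability at least $1-\eps$, and also in expectation.
\end{theorem}

\section{Conclusion}\label{sec:con}
For fixed accuracy, $O(nk)$ queries suffice to approximate non-monotone $\kSMK$ within $1/2-\eps$ deterministically, and within $\alpha_k-\eps$ with randomization when $k\ge3$. The enumeration of guesses makes both algorithms impractical, and we report no experiments. It remains to reduce the dependence on $\eps$ and to determine the best ratio for $3\le k\le7$.

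\onecolumn
\section*{Appendix}
\subsection*{Proofs of the lemmas and theorems}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $\bh=(\bx\ov\bo)-\{e\}$, $a_0=0$ and $a_i=\Delta_{(e,i)}f(\bh)$. Since $\bh$ extends $\bx$, the vector $a$ is admissible. The two hybrids in (i) have values $f(\bh)+a_{\bo(e)}$ and $f(\bh)+a_i$, and every $|a_j|\le\mu_e(\bx)$. This proves (i). Summing (i) gives $f(\bx\ov\bo)\le f(\bx'\ov\bo)+2S$. Now bound $f(\bx'\ov\bo)-f(\bx')$ by \eqref{eq:sub} and use $f(\bx')\le f(\bx)+S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disj}]
Let $S_j$ be disjoint sets, and let $\by^j$ have disjoint supports outside $\supp(\bh)$. Orthant submodularity and nonnegativity give
\begin{align}
\textstyle\sum_j[f(\bh)-f(\bh-S_j)]&\le\textstyle f(\bh)-f(\bh-\bigcup_jS_j)\le f(\bh),\label{eq:del}\\
\textstyle\sum_j[f(\bh)-f(\bh+\by^j)]&\le\textstyle f(\bh)-f(\bh+\sum_j\by^j)\le f(\bh).\label{eq:add}
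\end{align}
The first claim is \eqref{eq:del}. For the second, split the $\bd^j$ into pairs. For a pair $\bd,\bd'$, let $S$ be the set on which $\bd+\bd'$ and $\bh$ have different nonzero labels, and let $\by=(\bd+\bd')-\supp(\bh)$. The meet of $\bd\ov\bh$ and $\bd'\ov\bh$ is $\bh-S$, and their join is $(\bh-S)+\by$. Hence
\[f(\bd\ov\bh)+f(\bd'\ov\bh)\ge f(\bh-S)+f((\bh-S)+\by)\ge2f(\bh-S)+f(\bh+\by)-f(\bh).\]
The pair therefore contributes at most $2[f(\bh)-f(\bh-S)]+[f(\bh)-f(\bh+\by)]$. Sum over the pairs and apply \eqref{eq:del} and \eqref{eq:add}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Start from $\bx=\bz$ and scan $V$, adding $e$ with a best label if $\mu_e(\bx)\ge c(e)f(\bx)/B$. The value never decreases, so at the end every rejected element has $\mu_e(\bx)\le c(e)f(\bx)/B$. Lemma~\ref{lem:one}(ii) gives $\opt\le f(\bz)+3(f(\bx)-f(\bz))+f(\bx)\le4f(\bx)$.

If $\bx$ is feasible, then $f(\bx)\le\opt$. Otherwise write $\bx=\bx'+\bx''$, where $\bx''$ is the shortest suffix of the insertion order with cost at least $B$. The insertion rule gives $f(\bx)-f(\bx')\ge f(\bx')$. Since $\bx''$ is a feasible $k$-set plus one element, \eqref{eq:sub} gives $f(\bx)-f(\bx')\le f(\bx'')\le2\opt$. Thus $f(\bx)\le4\opt$, and we take $\Gamma=4f(\bx)$.
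\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prep}]
\textbf{Phase 1.} We maintain a $k$-set $\bo$, initially optimal, whose support is disjoint from that of $\bx$ and which satisfies $c(\bx)+c(\bo)\le B$. Let $\Psi=f(\bx)+f(\bx+\bo)$, so initially $\Psi\ge\opt$. Continue as long as some $u\in\supp(\bo)$ has $\mu_u(\bx)\ge\theta$, and let $v$ be $\mu_u(\bx)$ rounded down to a multiple of $\eps\theta$.

\emph{Case 1: $u\notin\List_N(v)$.} The list has $N$ elements, each of cost at most $c(u)$. The feasible $k$-set $\bh=(\bx+\bo)-\{u\}$ has $f(\bh)\ge f(\bx+\bo)-\mu_u(\bx)$. By Lemma~\ref{lem:disj}, some listed $e$, with its best label $i$, has $f((e,i)\ov\bh)\ge f(\bh)-3/N$. Add $(e,i)$ to $\bx$ and erase $u$ and $e$ from $\bo$. The cost invariant holds, and $\Psi$ falls by at most $\eps\theta+3/N\le3\eps\theta$.

\emph{Case 2: $u\in\List_N(v)$.} We add $u$ to $\bx$ and erase it from $\bo$. Number the labels so that the gains are $y_1\ge y_2\ge\cdots$. Let $l=\bo(u)$ and take $a$ from Lemma~\ref{lem:one}. If $y_2\le y_1/2$, use label $1$. The hybrid loses $0$ if $l=1$, and otherwise $a_l-a_1\le2y_2\le y_1$. If $y_2>y_1/2$, average over labels $1,2$ with weights $p_i=y_i/(y_1+y_2)$. For $l=1$ the average loss is $p_2(a_1-a_2)\le2p_2y_1$. For $l\ge2$ it is
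\[a_l-p_2(a_1+a_2)-(p_1-p_2)a_1\le y_2+(p_1-p_2)y_2=2p_1y_2 .\]
Both bounds equal $2y_1y_2/(y_1+y_2)$, which is at most the average gain $(y_1^2+y_2^2)/(y_1+y_2)$. So one of the two labels does not decrease $\Psi$.

Each iteration raises $f(\bx)\le1$ by at least $\theta/2$. There are thus at most $2/\theta$ iterations, and afterwards $\Psi\ge\opt-6\eps$. Erase from $\bo$ the elements outside $U$. Each costs more than $\delta B'/2$, so there are at most $2/\delta$ of them, and the loss is at most $2\theta/\delta=2\eps$. If $U=\emptyset$, then $2f(\bx)=\Psi\ge\opt-8\eps$.

\textbf{Phase 2.} Let $\bx$ be the solution before this phase. The insertion rule gives $c(\bx^j)-c(\bx)\le\eps B'(f(\bx^j)-f(\bx))$. This is at most $\eps B'$ whenever $\bx^j$ is feasible, and then one more element of $U$ also fits. By induction every $\bx^j$ is feasible and satisfies (i). It follows that $w(U)\le M$, so $\omega(\bo)\le1+M/\Lambda=1+\eps$. Also $\omega(e)\le\delta/2+\theta\le\delta$. Since the maximizing index was used when $e$ was scanned, every final $\bx^j$ not containing $e$ has
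\[\mu_e(\bx^j)\le\max\{w(e),c(e)/(\eps B')\}\le\Lambda\omega(e).\]
This gives (ii). Apply Lemma~\ref{lem:disj} to $\bh=\bx+\bo$ and the $M$ disjoint extensions. Some $j$ has $f(\bx^j\ov\bo)\ge f(\bx+\bo)-3/M$. As $f(\bx^j)\ge f(\bx)$, guessing this $j$ gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Every block weighs less than $2\delta$, so $b\ge0$. The difference $m-b$ is initially positive and never decreases. Thus $0\le z\le1$. Also $m\ge\omega(O)+\eps$.

By Lemma~\ref{lem:prep}(ii) there are at most $(J+1)(2J+1)\le\eps^{-7}$ types. The elements of $O$ whose type is not heavy therefore have $\sum\mu_e(\bx)\le\eps^{-7}\eps^{12}\Lambda\le\eps^2$. With \eqref{eq:sub}, this proves the first claim. Otherwise let $(t_1,t_2)$ be the chosen type, and put $Y_1=(t_1+1)\eps$ and $Y_2=\max\{(t_2+1)\eps,0\}$. Then $Y_1\ge\max\{Y_2,\eps\}$ and
\begin{equation}\label{eq:gap}
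D\le Y_1\omega(O)+\eps^2\le Y_1m .
\end{equation}

Let $E=\supp(\bd)=\supp(\bd')$. For $e\in E$, every label other than $\bd(e)$ has gain at most $Y_2\omega(e)$ at $\bx$. This is clear if $\bd(e)$ is a best label at $\bx$. If it is not, then $\nu_e(\bx)\ge\Delta_{(e,\bd(e))}f(\bx)\ge t_1\eps\omega(e)$, so $t_2=t_1$ and $Y_2=Y_1$.

Split $E$ into the elements with $\bo(e)=0$, those with $\bo(e)=\bd(e)$, and the rest. Let their weights be $w_0,w_1,w_2$. Let $\ell,\ell'$ be the decreases of $f(\bx\ov\bo)$ caused by adding $\bd,\bd'$, respectively. Applying Lemma~\ref{lem:one}(i) to one element at a time gives
\[\ell\le Y_2(w_0+2w_2).\]
With $\bh=(\bx\ov\bo)-E$, the two new hybrids are $\bh+\bd$ and $\bh+\bd'$. Their meet and their join both equal $\bh$, so
\[\ell+\ell'\le2\big(f(\bx\ov\bo)-f(\bh)\big)\le2(Y_1w_1+Y_2w_2).\]
Put $r=Y_2/Y_1$, $p=1/(1+r)\ge1/2$ and $g=(1+r^2)/(1+r)\ge2\sqrt2-2>13/16$. Average over $\bd,\bd'$ with weights $p,1-p$. The average loss is
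\begin{align*}
(2p-1)\ell+(1-p)(\ell+\ell')&\le Y_1\Big[\frac{r(1-r)}{1+r}w_0+\frac{2r}{1+r}(w_1+w_2)\Big]\\
&\le Y_1\big[(1-g)w_0+g(w_1+w_2)\big].
\end{align*}
By construction, $\bd$ gains at least $t_1\eps\omega(E)$ and $\bd'$ gains at least $t_2\eps\omega(E)$. Since $p=1$ when $Y_2=0$, the average gain is at least $(gY_1-\eps)\omega(E)$.

Both choices lead to the same new ratio $z'$, and $m(z-z')=w_0+(1-z')(w_1+w_2)\ge0$. Write $\phi=\phi(z')$, and let $\dot\phi=(3-2z')/4$ be the derivative there. The change of $\Phi$ equals
\begin{equation}\label{eq:change}
(1-\phi)\cdot\text{gain}-\phi\cdot\text{loss}-(\phi(z)-\phi(z'))D,
\end{equation}
where $D$ is the old gap. The function $\phi$ is increasing and concave, so \eqref{eq:gap} gives $(\phi(z)-\phi(z'))D\le\dot\phi\,Y_1m(z-z')$. The average change is therefore at least
\[Y_1\big[g-\phi-\dot\phi\big]w_0+Y_1\big[(1-2\phi)g-(1-z')\dot\phi\big](w_1+w_2)-\eps\omega(E).\]
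The first bracket is nonnegative because $\phi+\dot\phi=(3+z'-z'^2)/4\le13/16$. The second equals $(1-z')[(4-2z')g-(3-2z')]/4$, which is nonnegative because $g\ge3/4$. One of the two choices is at least as good as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Follow the run of Lemma~\ref{lem:prep} and suppose it enters Phase~3. That phase adds weight at most $1-\eps$, hence cost at most $(1-\eps)B'$. So $\bx$ stays feasible and $|D|\le1$. Initially $z\ge1-3\eps$ and $\phi(1)=1/2$, which gives $\Phi\ge\opt/2-8\eps$.

Stop when no type is heavy. Otherwise guess the type in Lemma~\ref{lem:block} and distinguish two cases.

\textbf{Case 1: $\omega(\bd)\ge\delta$.} Add the labeling given by Lemma~\ref{lem:block}. There are at most $1/\delta$ such iterations, and together they decrease $\Phi$ by at most $\eps$.

\textbf{Case 2: $\omega(\bd)<\delta$.} Every element of $O$ of the guessed type either entered the block or had a different type at $\bx+\bd$ or $\bx+\bd'$ when it was scanned. Type coordinates never increase. Hence, for one of the two labelings, elements of $O$ of total weight at least $\eps^{12}/2$ leave $O$ or change type. Add that labeling.

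To count these iterations, give type $(t_1,t_2)$ the rank $t_1+t_2+J+1\in[1,3J+1]$. The sum $\sum_{e\in O}\omega(e)\operatorname{rank}(e)$ is initially at most $(1+\eps)(3J+1)\le7\eps^{-3}$. It never increases, and it falls by at least $\eps^{12}/2$ in Case~2. So this case occurs at most $14\eps^{-15}$ times. Each time, the gain is at least $-\Lambda\delta$, the loss is at most $2\Lambda\delta$, and $z-z'\le\delta/\eps$. By \eqref{eq:change}, $\Phi$ falls by at most $2\Lambda\delta+\delta/\eps\le5\eps^{16}$. The total is at most $70\eps$.

At the end, either $D\le\eps^2$ or $z\le2\delta/\eps$. In both cases $f(\bx)\ge\Phi-\eps\ge\opt/2-80\eps$. The run has $\poly(1/\eps)$ steps, each deterministic and using $O(nk)$ queries. The conventions of Section~\ref{sec:pre} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:label}]
Normalize $y_1=1$ and write $r=y_2$, $t=y_3$, $\psi=\psi(\phi)$ and $z=Z(\phi)$. Put
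\[\rho=\frac\phi{1-\phi}\le\frac87,\qquad\beta=\frac1{1+\phi}\ge\frac{15}{23},\qquad\kappa=\frac{1-\alpha}\alpha=\max\Big\{\frac78,1-\frac1k\Big\}.\]
Then $2\beta-1=\psi\ge7/23>1/4$ and $1-\beta=\phi\beta=\rho\psi$. Let $g=\sum_ip_iy_i$ and $\ell_l=a_l-\sum_ip_ia_i$. After division by $1-\phi$, the claim reads
\begin{equation}\label{eq:goal}
g-\rho\ell_0\ge\beta,\qquad g-\rho\ell_l\ge(1-z)\beta\quad(l\in[k]).
\end{equation}
We use three facts.
\begin{itemize}
\item[(a)] $z\ge\phi(1+\phi)$. This holds because $Z(0)\ge0$ and $Z'(v)\ge1+2v$.
\item[(b)] $z\ge\kappa\rho$. Indeed $dz/d\rho=1-\phi^2$ is decreasing, so $z$ is concave in $\rho$. It is nonnegative at $\rho=0$ and equals $1$ at $\rho=1/\kappa$.
\item[(c)] If $v_i\ge0$ and no $v_i$ exceeds half of $\sum_jv_j$, then $\sum_iv_ia_i\ge0$. Indeed at most one $a_i$ is negative, and all the others are then at least $|a_i|$.
\end{itemize}
Use the first case below that applies. Unlisted probabilities are zero.

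\textbf{Case 1: $r\le\psi$.} Take $p_1=1$. Then $g=1$, $\ell_0\le\psi$ and $\ell_l\le2\psi$. Now $1-\rho\psi=\beta$, and $1-2\rho\psi=(1-\phi)\beta\ge(1-z)\beta$ by (a).

\textbf{Case 2: $\rho r\le z\beta$.} Take $p=(\beta,1-\beta)$, so $g=\beta+\rho\psi r$. We have $\ell_0=-(1-\beta)(a_1+a_2)-\psi a_1\le\psi r$, which gives the first inequality of \eqref{eq:goal}. For $l\ge2$ we have $\ell_l\le r+\psi r$, so $g-\rho\ell_l\ge\beta-\rho r\ge(1-z)\beta$. Since $-a_2\le a_3\le r$, we have $\ell_1=(1-\beta)(a_1-a_2)\le\phi\beta(1+r)$. Hence
\[g-\rho\ell_1\ge\beta\big(1-\phi[\rho+(\rho-1)r]\big).\]
If $\rho\le1$, the square bracket is at most $1$. Otherwise $\phi>1/2$ and it is at most $9/7<1+\phi$. In both cases (a) finishes the proof.

From now on $r>\psi$ and $r>z\beta/\rho$. By (a) and (b), $r>1-\phi$ and $r>7\beta/8>1/2$. All remaining rules have $\max_ip_i\le1/2$, so $\ell_0\le0$ by (c). For the particular rule $p=(\frac12,\frac12)$, the bounds $a_1,a_2\ge-a_3\ge-t$ give
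\begin{equation}\label{eq:half}
g=\frac{1+r}2\ge\beta,\qquad\ell_l\le\frac{1+t}2\le g\quad(l\in[k]).
\end{equation}

\textbf{Case 3: $\phi\le1/3$.} Take $p=(\frac12,\frac12)$. By \eqref{eq:half} and (a),
\[g-\rho\ell_l-(1-z)\beta\ge\Big(1-\frac\phi2\Big)\frac{1-2\phi}{1-\phi}-\frac{1-\phi-\phi^2}{1+\phi}=\frac{\phi(1-3\phi)}{2(1-\phi^2)}\ge0 .\]

From now on $\beta<3/4$. By (b), it suffices to show $g\ge\beta$ and $\ell_l\le\kappa g$ for $l\in[k]$, since then $g-\rho\ell_l\ge(1-z)g$.

\textbf{Case 4: $8t\le7r-1$.} Take $p=(\frac12,\frac12)$. Then \eqref{eq:half} gives $g\ge\beta$ and $\ell_l\le7g/8$.

\textbf{Case 5: $r+t<4/3$.} Since $8t>7r-1$, we have $t>5/16$ and $r<7/9$. Take $p=(\frac12,\frac14,\frac14)$. Then
\[g=\frac{2+r+t}4>\frac{15(1+r)}{32}>\frac{15}{32}+\frac{105}{256}\beta\ge\beta .\]
Next, $\ell_1\le1/2\le7g/8$. Moreover $\ell_2=\frac34a_2-\frac14a_1-\frac14(a_1+a_3)\le(3r+t)/4$, and $\ell_l\le t\le(3r+t)/4$ for $l\ge3$. The inequality $(3r+t)/4\le7g/8$ is equivalent to $17r+t\le14$, which holds because $t\le r<7/9$.

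\textbf{Case 6: $t<2/3$.} Here $r+t\ge4/3$, so $t\ge1/3$. Take $p=(\frac13,\frac13,\frac13)$. Then $g\ge7/9>\beta$, and $\ell_l\le\max\{2/3,t\}=2/3\le7g/8$.

\textbf{Case 7: $t\ge2/3$.} Let $I=\{i:y_i\ge2/3\}$, so $|I|\ge3$. Let $\lambda\ge2/3$ be least with $\sum_{i\in I}(1-\lambda/y_i)_+\le1$. Every summand is at most $1/3$, so there is a distribution on $I$ with $(1-\lambda/y_i)_+\le p_i\le1/3$. For $j\ne l$ we have $p_j\le(1-p_l)/2$. Thus (c) gives $\ell_l\le(1-p_l)a_l\le\lambda$.

If $\lambda=2/3$, then $p_1=1/3$ and $g\ge\frac13+\frac23\cdot\frac23=\frac79$, and we conclude as in Case~6. Otherwise the sum defining $\lambda$ equals $1$. Then $p_1=1-\lambda$, and $y_i=\lambda/(1-p_i)$ whenever $p_i>0$. Hence $g\ge1-\lambda+\lambda^2\ge3/4>\beta$. By convexity, $g=\lambda\sum_{i\in[k]}p_i/(1-p_i)\ge\lambda k/(k-1)$, so $\lambda\le\kappa g$.

In every case, the labels used have $y_i\ge1/4$.
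\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
Order the elements of an optimal $\bo^*$, and let $w(e)$ be the gain of $(e,\bo^*(e))$ on its predecessors. Then $w(e)\ge f(\bo^*)-f(\bo^*-\{e\})\ge0$ and $w(\bo^*)\le1$. By orthant submodularity, erasing a set $S$ loses at most $w(S)$.

Let $L_0$ consist of the $q$ elements of largest $w$, or of all elements if there are fewer. Start with $L=L_0$. While some element of $L$ costs at most the current $C$, remove it from $L$ and update $B'$ and $C$. Neither quantity decreases. At the end, the elements of $L$ cost more than $C$ and those of $L_0\setminus L$ cost at most $C$. If $B'=0$, then $\supp(\bo^*)=L$ and we are done.

Otherwise erase the elements outside $L$ that cost more than $C$. There are at most $2\eps^{-3}$ of them, since $C>\eps^3B'/2$. They lie outside $L_0$, so each has $w(e)\le1/q$, and their total weight is at most $2\eps$. If the remaining elements outside $L$ cost more than $(1-2\eps)B'$, erase them in increasing order of $w(e)/c(e)$ until this is no longer so. This removes at most a fraction $(2\eps+\eps^3)/(1-2\eps)\le3\eps$ of their cost, and hence of their weight.
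\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
As a function of the candidates' probabilities, $F(\bx)$ is the multilinear extension of a submodular set function. It is therefore convex along any line that moves probability from one candidate to another. The probabilities in a slot sum to at most $\sum_t\pi_t\le1$, so they can be merged onto one candidate without lowering the value. By multilinearity, each remaining probability can then be rounded to $0$ or $1$ without loss. The result costs at most $c(\bx)+\sum_jc(u_j)\le B'+c(L)=B$. Thus $F(\bx)\le\opt\le1$. Finally, $D\le1$ by \eqref{eq:sub}, and $F\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Step~1 uses $O(Mk)$ evaluations, and there are no more evictions than insertions. This gives the query bound. Whenever $s$ is finite, the required $\bd$ exists by construction. It remains to bound $s$.

Order each $\bd^l$ by the time of latest insertion. The predecessors of an element were all present when it was inserted, so $w(\bd^l)\le F(\bx+\bd^l)-F(\bx)$. Call $e$ \emph{dense} if $w(e)\ge\eps c(e)/B'$. Put $w^+(e)=w(e)$ for dense $e$ and $w^+(e)=0$ otherwise, and let $W=\sum_ew^+(e)$. At the start of each iteration $W\le M\gamma$. At all times, therefore, $W\le M\gamma+1\le2$.

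Say that we \emph{succeed} when Step~2 first evicts a dense element. At that moment all elements of the set $\bd^l$ concerned are dense, so $s\le c(\bd^l)\le WB'/\eps\le2B'/\eps$. Before success, $W$ never decreases.

Let $\bd^*$ attain $P$, and put $\bh=\bx+\bd^*$, so $F(\bh)\le2$. At the start of an iteration, Lemma~\ref{lem:disj} gives an index $j$ with $F(\bd^j\ov\bh)\ge F(\bh)-6/M=F(\bh)-\eps$. Let $S=\supp(\bd^*)\setminus\supp(\bd^j)$. Since $F(\bx+\bd^j)\le F(\bx)+\gamma$, inequality \eqref{eq:sub} yields
\[\sum_{e\in S}\mu_e(\bx+\bd^j)\ge P-\eps-\gamma .\]
If $e\in S$ is drawn, Step~1 increases $W$ by at least $\mu_e(\bx+\bd^j)-\eps c(e)/B'-w^+(e)$. Every draw gives a nonnegative increase. As $c(S)\le B'$, the conditional expected increase in Step~1 is at least $(P-2\eps-(M+1)\gamma)/n\ge\eps/n$.

Let $R$ be the number of iterations up to and including the successful one, or $4n/\eps$ if there is none. The increases in these iterations sum to at most $2$, so $\mathbb E R\le2n/\eps$. By Markov's inequality, we succeed with probability at least $1/2$.
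\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
Here $\bx$ and $P$ refer to the state before the pass. Suppose the scan ends without reaching $\sigma$. Then Lemma~\ref{lem:one}(ii) shows that every $\bd$ on available elements, each of cost at most $C'$, satisfies
\begin{equation}\label{eq:stall}
F(\bx+\bd)-F(\bx)\le3\sigma+\tau c(\bd).
\end{equation}
We choose the guesses so that this is impossible.

\textbf{Case 1: $s\ge\eps^5B'$.} Take $C'=C$ and $P-2\eps\le\tau A\le P-\eps$. The endpoints of this interval have ratio at least $1+\eps$. Moreover $C/s\in[\eps^4/4,\eps^{-2}]$ and $\tau s\in[2\eps^6,2\eps^{-2}]$, so these guesses are among the options. For $\bd$ attaining $P$, \eqref{eq:stall} would give $P\le3\sigma+P-\eps<P$.

\textbf{Case 2: $s<\eps^5B'$.} Take $C'\in[s,2s)$ and $\tau s\in[\gamma/8,\gamma/4]$. Then $C'<2\eps^5B'\le C$, and $\tau\ge1/(8\eps^2B')\ge1/(\eps B')\ge P/A$. For the $\bd$ of Lemma~\ref{lem:scale}, \eqref{eq:stall} would give $\gamma<3\sigma+\gamma/4=\gamma$.

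So the pass always reaches $\sigma$. Every label used gains at least $\mu_e/4$, and hence $F(\bx)$ grows by at least $\sigma/4$. The values $\mu_e$ before the last insertion sum to less than $\sigma$, and $\tau\ge2\eps/B'$. Thus $c(E)\le\sigma/\tau+C\le(\eps^2/8+\eps^3)B'\le\eps^2B'$. This proves (i) and shows that the state stays valid for every outcome.

By Lemmas~\ref{lem:one}(i) and~\ref{lem:label}, each insertion of an element $e$ increases $\Phi_\phi$ by at least $\psi(\phi)\tau\hat c_\phi(e)$ in conditional expectation. Let $X$ be the total increase of $\Phi_\phi$ minus $\psi(\phi)\tau\hat c_\phi(E)$. Then $\mathbb EX\ge0$. Also $X\le2$, because $0\le\Phi_\phi\le2$ in valid states. Therefore $\Pr[X\ge-\eps\sigma]\ge\eps\sigma/(2+\eps\sigma)\ge\eps\sigma/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rand}]
We call an iteration of the outer loop an \emph{epoch}. Write $z_t=Z(\phi_t)$ and $\psi_t=\psi(\phi_t)$.

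\textbf{The good run.} At line~\ref{ln:start}, guess $q'=|L\setminus\supp(\bx_0)|$. At the start of epoch $t$, fix $A=m+\eps B'$. Continue making passes while $P\ge4\eps$ and the elements added in this epoch have total $\hat c_{\phi_t}$-cost less than $\pi_tA$. Use the guesses of Lemma~\ref{lem:pass}, and require the events in Lemmas~\ref{lem:scale} and~\ref{lem:pass}(ii). Since $C'\le C$, no pass selects an element of $L$.

For slot $j$, let $v$ be $\mu_{u_j}(\bx)$ rounded down to a multiple of $\eps^5$. If $\List_N(v)$ contains an element of $L$, restart with that element and its label in $\bo$. This happens at most $q$ times. Otherwise the list has $N$ elements, each of cost at most $c(u_j)$. Let $\bh=\bx\ov\bo$. Making a listed $e$ with best label $i$ a candidate raises $F(\bx)$ by at least $\pi_tv$, and changes the hybrid value to
\[(1-\pi_t)F(\bh-\{e\})+\pi_tF((e,i)\ov\bh),\]
where $F$ is the old function. By the two bounds of Lemma~\ref{lem:disj}, the average of this expression over the list is at least $F(\bh)-3F(\bh)/N$. Guess an element attaining at least the average.

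\textbf{Validity and length.} Consider $Q=c(\bx)-c(\bx_0)+zm$, where $z=1$ initially and $z=z_t$ during epoch $t$. Initially $Q\le(1-2\eps)B'$. At the start of epoch $t$, it falls by $\pi_tm$. Adding $e$ to $\bx$ raises it by $\hat c_{\phi_t}(e)$, and adding a candidate does not raise it. The net increase within the epoch is thus at most $\pi_t\eps B'$ before any pass, and at most $(\pi_t\eps+\eps^2)B'$ at the end. Since $\sum_t\pi_t\le1$ and $T\eps^2=\eps$, induction gives $Q\le(1-\eps^2)B'$ before every pass and $Q\le B'$ throughout. So the state is always valid and Lemma~\ref{lem:pass} always applies.

Between restarts, $F(\bx)\le1$ never decreases, so there are at most $4/\sigma$ passes. The good run therefore has $\poly(1/\eps)$ steps.

\textbf{The value.} Consider the run after its last restart. Let $P_t,D_t$ and $\mu_{j,t}$ be the values of $P,D$ and $\mu_{u_j}(\bx)$ at the end of epoch $t$, and let $D_T$ be the initial gap. Orthant submodularity gives
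\begin{equation}\label{eq:split}
\textstyle P_t+\sum_j\mu_{j,t}\ge\max\{D_t,0\}.
\end{equation}
Suppose epoch $t$ has $n_t$ passes. Each uses $\tau\ge(P_t-2\eps)/A$. Either their total $\hat c_{\phi_t}$-cost reaches $\pi_tA$, or $P_t<4\eps$. In both cases they increase $\Phi_{\phi_t}$ by at least $\psi_t\pi_t(P_t-4\eps)-n_t\eps\sigma$. Since $1-\phi_t\ge\psi_t$ and $3F(\bh)/N\le3\eps^6$, the step for slot $j$ increases $\Phi_{\phi_t}$ by at least $\psi_t\pi_t\mu_{j,t}-\pi_t\eps^5-3\eps^6$.

The function $1/\psi$ is increasing, so $\psi_t\pi_t\ge\phi_{t+1}-\phi_t=\alpha\eps$. By \eqref{eq:split} and $q=\eps^{-4}$, the whole epoch increases $\Phi_{\phi_t}$ by at least
\[\alpha\eps D_t-5\pi_t\eps-3\eps^2-n_t\eps\sigma .\]
At the start of the epoch, $\Phi_{\phi_t}=\Phi_{\phi_{t+1}}-\alpha\eps D_{t+1}$. Initially $\bx_0\ov\bo=\bo$, so $\Phi_\alpha\ge\alpha f(\bo)\ge\alpha\,\opt-5\eps$. At the end $\Phi_0=F(\bx)$. Summing over the epochs and using $|D|\le1$ gives
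\[F(\bx)\ge\alpha\,\opt-5\eps+\alpha\eps(D_0-D_T)-5\eps-3\eps-4\eps\ge\alpha\,\opt-19\eps .\]
By Lemma~\ref{lem:round}, the good run outputs a feasible solution of at least this value.

Every step evaluates $F$ at most $O(nk/\eps^2)$ times, and each evaluation takes at most $2^{qT}$ queries. The final rounding takes at most $(T+1)^q$ queries. Every event we required has conditional probability at least $\eps\sigma/3$. By Section~\ref{sec:pre}, the algorithm uses $2^{\poly(1/\eps)}nk$ queries and explores the good run with probability at least $1-\eps$. As $f\ge0$, rescaling $\eps$ gives both stated guarantees.
\end{proof}
\end{document}
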